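# The Recovery Region of the Group Lasso under Kernel Block RIP and the Optimal Choice of Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Garg and Khandekar proved that the group lasso with kernels $\Phi_i^\top\Phi_i$ recovers every $s$-block-sparse vector if the kernel block isometry constant of order $2s$ is below $\sqrt2-1$. Later work on the ordinary restricted isometry property raises this to $1/\sqrt2$. We determine, at every order proportional to $s$, the region of lower and upper kernel block isometry constants that guarantees recovery. First, we prove stable recovery inside an explicit region, for every $s$. For large $s$ this region is strictly larger than the one given by the sharp theory of ordinary RIP. Second, we show that beyond its boundary, for large $s$, no choice of kernels and no block-separable convex penalty guarantees recovery, even if it is chosen after seeing the matrix. Finally, we remove the upper isometry inequality and find the exact threshold for each finite sparsity and order. The main tool is a sharp principle for transferring quadratic inequalities from sparse vectors to all vectors.

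## 1 Introduction

Suppose we observe $y=\Phi x^*+e$, where $\Phi\in\mathbb R^{m\times n}$ is known and $\|e\|_2\le\epsilon$. The columns of $\Phi$ are partitioned into blocks $\Phi_1,\dots,\Phi_k$, and a vector $x$ is split accordingly into $x_1,\dots,x_k$. We call $x$ *$s$-block-sparse* if at most $s\le k$ of these pieces are nonzero. To recover such a vector, Garg and Khandekar [11] use the group lasso with kernels $K_i=\Phi_i^\top\Phi_i$:

$$\min\ \sum_{i=1}^k\|\Phi_ix_i\|_2\quad\text{subject to}\quad\|y-\Phi x\|_2\le\epsilon. \tag{1}$$

They introduced the *kernel block restricted isometry property* (KB-RIP). Their main theorem says that (1) is exact for $\epsilon=0$ when $\delta^{\mathcal B}_{2s}<\sqrt2-1$.

That theorem is proved by reduction to block RIP, and so it inherits the later improvements of Cai and Zhang [3] and Chen and Li [4]. Those improvements are sharp for ordinary and block RIP. The reduction, however, discards information: under KB-RIP a single block has no distortion at all. This leaves open which KB-RIP constants actually guarantee recovery, and whether other kernels could do better.

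In this paper we answer both questions. The lower and upper isometry constants turn out to play very different roles. For example, at order $2s$ a lower constant of at most $1/2$ suffices however large the upper constant is.

Section 2 gives the definitions and discusses earlier work. Section 3 states the results, Section 4 compares them numerically with known bounds, and Section 5 concludes. The theorems are proved in the supplementary material that follows the references.

## 2 Preliminaries and Related Work

### 2.1 Kernel block RIP

As in [11], each $\Phi_i$ is assumed to have full column rank. We keep the two sides of the isometry condition separate, as is done for ordinary RIP in [2, 9].

**Definition 2.1 (Lower and upper KB-RIP constants)** *The constants $\delta_r^-$ and $\delta_r^+$ are the least nonnegative numbers such that every $r$-block-sparse $x$ satisfies*

$$(1-\delta_r^-)\sum_i\|\Phi_ix_i\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_r^+)\sum_i\|\Phi_ix_i\|_2^2 .$$

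The constant of [11] is $\delta_r^{\mathcal B}=\max(\delta_r^-,\delta_r^+)$. We say that a program *recovers* $x^*$ if $x^*$ is its unique solution when $y=\Phi x^*$ and $\epsilon=0$.

**Lemma 2.1** *Let $x\in\mathbb R^n$ and $h_i=\|\Phi_ix_i\|_2$. There is a matrix $A\in\mathbb R^{m\times k}$ with $Ah=\Phi x$ such that $E=A^\top A-I$ has zero diagonal and*

$$-\delta_r^-\|f\|_2^2\le f^\top Ef\le\delta_r^+\|f\|_2^2$$

*for all $r$ and all $r$-sparse $f\in\mathbb R^k$.*

**Proof.** Let column $A_i$ be a unit vector in the range of $\Phi_i$ with $\Phi_ix_i=h_iA_i$. Apply Definition 2.1 to the vector $x'$ defined by $\Phi_ix_i'=f_iA_i$. ∎

### 2.2 Two-sided conditions

For ordinary RIP of order $ts$, the sharp threshold for $\ell_1$-minimization is $\sqrt{1-1/t}$ when $t\ge4/3$ (Cai and Zhang [3]) and $t/(4-t)$ when $t<4/3$ (Zhang and Li [17]). R. Y. Zhang [18] recently obtained the same thresholds for the penalized lasso. Chen and Li [4] proved the first threshold for the block RIP of Eldar and Mishali [7]. Program (1) was also studied by Elhamifar and Vidal [8], under coherence conditions.

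Suppose the lower and upper KB-RIP constants of order $ts$ are $a$ and $b$, with $t\ge4/3$. After orthonormalizing the blocks and rescaling, the results of [3, 4] show that (1) is exact if

$$\frac{a+b}{2-a+b}<\sqrt{1-1/t}. \tag{2}$$

The matching counterexamples [3, 4, 5] are multiples of a projection. Their squared column norms are close to $1+\delta$ rather than $1$, so they do not show that (2) is sharp for KB-RIP.

### 2.3 One-sided conditions

Maurey's sampling method transfers a lower bound on sparse vectors to all vectors, as shown by Oliveira [14] and by Lecué and Mendelson [13, Lemma 2.7]. In the notation of Lemma 2.1,

$$f^\top Ef\ge-\delta^-_{r+1}\left(\|f\|_2^2+\|f\|_1^2/r\right). \tag{3}$$

For unit columns, [13, Theorem B] deduces recovery up to sparsity $\lfloor(1-\delta_r^-)(r-1)/4\rfloor-1$ with no upper isometry assumption. At order two, the classical coherence condition is $\delta_2^-<1/(2s-1)$ [6, 12].

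### 2.4 The choice of penalty

Traonmilin, Gribonval and Vaiter [15] show that the $\ell_1$ norm is an optimal convex regularizer for several RIP-based criteria. There the regularizer is fixed before the matrix. The kernels in (1) depend on $\Phi$, so we compare them with penalties that may also depend on $\Phi$.

## 3 Our Results

### 3.1 Exact convex relaxation

For $t>0$ and $b\ge0$, define

$$\Delta(t,b)=\max_{\xi\ge0,\ \ 0<\theta\le1,\ \ \theta<t}\ \frac{(1+\xi)^2-(\xi-1)_+^2-b\xi^2/t}{(1+\xi)^2/\theta+1/(t-\theta)}. \tag{4}$$

Let $\sigma_s(x)=\min_{|S|=s}\sum_{i\notin S}\|\Phi_ix_i\|_2$.

**Theorem 3.1 (Recovery region)** *Let $s,r\ge1$ be integers and $t=r/s$. Suppose that*

$$\delta^+_{r+1}\le b\qquad\text{and}\qquad\delta^-_{r+1}\le a<\Delta(t,b).$$

*Then (1) recovers every $s$-block-sparse vector. More generally, for any $x^*$ and any $\|e\|_2\le\epsilon$, each solution $\hat x$ of (1) satisfies*

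$$\Big(\sum_i\|\Phi_i(\hat x_i-x_i^*)\|_2^2\Big)^{1/2}\le C_0\Big(\frac{\sigma_s(x^*)}{\sqrt s}+\epsilon\Big),$$

*where $C_0$ depends only on $t,a,b$.*

The condition has a closed form in the cases of most interest.

**Corollary 3.2** *(i) For $t\ge2$ and $0\le a<1$, the condition $a<\Delta(t,b)$ is equivalent to*

$$\begin{cases}a(a+b)<4(t-1)(1-a)&\text{if } b\le2t(1-a),\\ b\,\big(1-t(1-a)\big)<t\,a(1-a)&\text{if } b\ge2t(1-a).\end{cases}$$

*(ii) For $a=b=\delta$, it is equivalent to $\delta<\delta^*(t)$, where*

$$\delta^*(t)=\sqrt{t^2-\theta^2}-t+\theta,\qquad\theta=\min(1,t/\sqrt2).$$

*(iii) For $s\ge7$, the sufficient condition $\delta^{\mathcal B}_R<\delta^*((R-1)/s)$ is strictly weaker than the condition $\delta_R^{\mathcal B}<\sqrt{1-s/R}$ of [3, 4], at every order $R\ge2s$.*

For instance, either $\delta^{\mathcal B}_{2s+1}<\sqrt3-1$ or $\delta^{\mathcal B}_{3s+1}<2\sqrt2-2$ suffices, for every $s$.

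The order $r+1$ in Theorem 3.1 cannot in general be replaced by $r$. The four vertices of a regular tetrahedron have $\delta_2^{\mathcal B}=1/3<\delta^*(1)$. They sum to zero, so recovery fails for $s=2$.

### 3.2 Optimality of the group lasso kernels

Consider any program of the form

$$\min\ \sum_i\rho_i(x_i)\quad\text{subject to}\quad\Phi x=y, \tag{5}$$

with real-valued convex functions $\rho_i$. This includes the group lasso with arbitrary kernels and weights.

**Theorem 3.3 (No kernels do better)** *Let $t,b>0$ and $a>\Delta(t,b)$. For every sufficiently large $s$ and every block size, there is a matrix $\Phi$ with*

$$\delta^-_{\lceil ts\rceil+1}\le a\qquad\text{and}\qquad\delta^+_{\lceil ts\rceil+1}\le b$$

*for which no program of the form (5) recovers all $s$-block-sparse vectors.*

Thus $\Delta$ is the exact boundary of the recovery region as $s\to\infty$, and the kernels $\Phi_i^\top\Phi_i$ attain all of that region.

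### 3.3 Recovery without the upper inequality

If only the lower constant is known, we can determine the threshold with no limit and no shift in the order. For integers $s,r\ge2$, put

$$M_j(z)=\begin{pmatrix}(j-1)\dfrac{1-sz}{s-1}&z\sqrt{j(r-j)}\\[2mm] z\sqrt{j(r-j)}&-(r-j-1)z\end{pmatrix},\qquad a^*(s,r)=\min_{0\le z\le1}\ \max_{1\le j\le\min(s,r)}\lambda_{\max}(M_j(z)).$$

Here $j$ is an integer and $\lambda_{\max}$ is the largest (signed) eigenvalue.

**Theorem 3.4 (Exact one-sided threshold)** *If $\delta_r^-<a^*(s,r)$, then (1) recovers every $s$-block-sparse vector. For every $a>a^*(s,r)$, there is a matrix with $\delta_r^-\le a$ for which it does not. Moreover,*

$$a^*(s,2)=\frac1{2s-1},\qquad a^*(s,r)=\frac{(1+\sqrt{r-s})^2}{s+(1+\sqrt{r-s})^2}\quad\text{for } r\ge2s.$$

Since $a^*(s,2s)>1/2$, the theorem of [11] holds with a larger constant and with its upper inequality deleted. For $r\ge2s$, recovery holds whenever $s\le(1-\delta_r^-)r$, which gains a factor of four over [13]. The case $r=2$ is the coherence bound.

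### 3.4 A sharp transfer principle

Theorem 3.1 rests on the following inequality. Terms with $f_i=0$ are read as zero.

**Theorem 3.5** *Let $E$ be a real symmetric matrix with zero diagonal, let $r\ge1$ be an integer, and let $\delta\ge0$. Suppose $f^\top Ef\le\delta\|f\|_2^2$ for all $(r+1)$-sparse $f$. Then*

$$f^\top Ef\le\delta\sum_i\frac{f_i^2}{\pi_i}$$

*for every $f$ and all weights $\pi_i\in[0,1]$ that are positive on the support of $f$ and satisfy $\sum_i\pi_i\le r$.*

The minimum of the sum over $\pi$ is the square of the $r$-support norm of Argyriou, Foygel and Srebro [1]. Applying the theorem to $-E$ with $\pi_i=\min(1,r|f_i|/\|f\|_1)$ gives (3). Equality is approached as the dimension grows by taking $E=\mathbf 1\mathbf 1^\top-I$, $f=\mathbf 1$ and uniform weights.

## 4 Numerical Results

The numbers in this section are evaluations of the formulas above. The table gives the supremum of the upper constants $b$ allowed for a given lower constant $a$, at $t=2$ in the limit of large $s$.

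| Lower constant $a$ | 0.50 | 0.55 | 0.60 | 0.70 | 0.80 |
|---|---|---|---|---|---|
| Condition (2), from [3, 4] | 1.914 | 1.623 | 1.331 | 0.749 | 0.166 |
| Theorem 3.1 (sharp) | $\infty$ | 4.950 | 2.400 | 1.014 | 0.200 |

For a one-sided example, suppose that only $\delta^-_{1001}\le0.8$ is known. Then [13, Theorem B] guarantees recovery up to sparsity $49$. Theorem 3.4 guarantees it up to $211$ and shows that it can fail at $212$.

## 5 Conclusions

We have determined the lower and upper KB-RIP constants under which the group lasso is guaranteed to succeed, and shown that no other kernels enlarge this region. The one-sided threshold is exact for each $s$ and $r$.

The two-sided region is sufficient for every $s$, but it is proved necessary only as $s\to\infty$. For small $s$, the extra unit of order can cost more than is gained over (2). The exact two-sided boundary at fixed $s$ remains open. Theorem 3.3 makes no claim about penalties that couple different blocks.

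## References

[1] A. Argyriou, R. Foygel, and N. Srebro. Sparse prediction with the $k$-support norm. *NIPS*, 2012.

[2] J. D. Blanchard, C. Cartis, and J. Tanner. Compressed sensing: How sharp is the restricted isometry property? *SIAM Review*, 53, 2011.

[3] T. T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Trans. Inf. Theory*, 60, 2014.

[4] W. Chen and Y. Li. The high order block RIP condition for signal recovery. arXiv:1610.06294.

[5] M. E. Davies and R. Gribonval. Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$. *IEEE Trans. Inf. Theory*, 55, 2009.

[6] D. L. Donoho and M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS*, 100, 2003.

[7] Y. C. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. *IEEE Trans. Inf. Theory*, 55, 2009.

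[8] E. Elhamifar and R. Vidal. Block-sparse recovery via convex optimization. arXiv:1104.0654.

[9] S. Foucart and M.-J. Lai. Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$. *Appl. Comput. Harmon. Anal.*, 26, 2009.

[10] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[11] R. Garg and R. Khandekar. Block-sparse solutions using kernel block RIP and its application to group lasso. *AISTATS*, 2011.

[12] R. Gribonval and M. Nielsen. Sparse representations in unions of bases. *IEEE Trans. Inf. Theory*, 49, 2003.

[13] G. Lecué and S. Mendelson. Sparse recovery under weak moment assumptions. arXiv:1401.2188.

[14] R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903.

[15] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

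[16] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[17] R. Zhang and S. Li. A proof of conjecture on restricted isometry property constants $\delta_{tk}$ $(0<t<4/3)$. *IEEE Trans. Inf. Theory*, 64, 2018.

[18] R. Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. arXiv:2608.29018.

## Supplementary Material

We write $E(f,g)=f^\top Eg$ and $E(f)=E(f,f)$. The vector $f_S$ agrees with $f$ on $S$ and vanishes elsewhere.

### A Proof of Theorem 3.5

Let $\Lambda$ be the maximum of $\lambda_{\max}(\Pi^{1/2}E\Pi^{1/2})$ over the compact set of matrices $\Pi=\operatorname{diag}(\pi)$ with $0\le\pi_i\le1$ and $\sum_i\pi_i\le r$. Every admissible pair $(f,\pi)$ satisfies

$$E(f)\le\Lambda\sum_if_i^2/\pi_i. \tag{6}$$

We must show $\Lambda\le\delta$, so assume $\Lambda>0$. Fix a pair with $f\ne0$ that attains equality in (6). Delete the coordinates where $f_i=0$, and conjugate $E$ by a diagonal sign matrix so that all $f_i>0$. If at most $r+1$ coordinates remain, then $\Lambda\|f\|_2^2\le E(f)\le\delta\|f\|_2^2$ and we are done. Assume that at least $r+2$ remain.

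*Structure of the extremal pair.* The weights $\pi$ minimize $\sum_if_i^2/\pi_i$. Hence $\sum_i\pi_i=r$ and $\pi_i=\min(1,f_i/c)$ for some $c>0$. Rescale $f$ so that $c=1$. Put

$$H=\{i:f_i\ge1\},\qquad T=\{i:f_i<1\},\qquad q=\sum_{i\in T}f_i=r-|H|.$$

Then $q$ is an integer and $|T|\ge q+2$. The vector $f$ maximizes $E(f)-\Lambda\sum_if_i^2/\pi_i$, with value zero. Therefore

$$E(f)=\Lambda(\|f_H\|_2^2+q),\qquad(Ef)_i=\Lambda\quad(i\in T). \tag{7}$$

*Rounding.* Among the sets $J\subset T$ of size $q+1$, choose one that maximizes $E(d)$, where $d=\mathbf 1_J-f_T$. Write $d=d^+-d^-$ with $d^+=\mathbf 1_J-f_J$ and $d^-=f_{T\setminus J}$. Both vectors are nonnegative. If $D>0$ is the sum of the entries of $d^-$, then the entries of $d^+$ sum to $D+1$.

Exchanging $i\in J$ for $j\in T\setminus J$ cannot increase $E(d)$. Since $E$ has zero diagonal, this says

$$(Ed)_j-(Ed)_i\le E_{ij}.$$

Multiply by $d_i^+d_j^-$ and sum over $i$ and $j$:

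$$(D+1)E(d^-,d)-D\,E(d^+,d)\le E(d^+,d^-).$$

The left side equals $E(d^+,d^-)-E(d^-)-D\,E(d)$, so $D\,E(d)\ge-E(d^-)$. Applying (6) to $(d^-,\pi)$ gives $E(d^-)\le\Lambda D$. Hence $E(d)\ge-\Lambda$.

The vector $f+d=f_H+\mathbf 1_J$ is nonzero and $(r+1)$-sparse. The entries of $d$ sum to one, so (7) gives

$$E(f+d)=E(f)+2\Lambda+E(d)\ge\Lambda(\|f_H\|_2^2+q+1)=\Lambda\|f+d\|_2^2.$$

Thus $\Lambda\le\delta$. ∎

### B The maximizer in (4)

The ratio in (4) is positive at $\xi=0$. Its positive part tends to zero as $\xi\to\infty$, as $\theta\to0$, and as $\theta\to t$. So a maximizer $(\xi,\theta)$ exists, and $0<\Delta<1$, where $\Delta=\Delta(t,b)$. Set

$$\gamma=b/t,\qquad u=1+\xi,\qquad v=(\xi-1)_+,\qquad w=\min(\xi,1),$$

$$\alpha=1+w-\gamma\xi,\qquad\beta=2v+\gamma\xi,\qquad\lambda=\frac1{t-\theta},\qquad\mu=\frac{1+v}t,\qquad\theta'=\frac{tv}{1+v}.$$

Since $v>0$ forces $w=1$, we have

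$$vw=v,\qquad\xi=v+w=w(1+v),\qquad\alpha+\beta=u+v=(1+v)(1+w).$$

Also $\theta'+1/\mu=t$. Finally, put

$$C=\beta+\gamma w\xi=(1+w)(\beta-v).$$

**Lemma B.1** *We have $\xi>0$, and the following hold.*

1. *$\alpha=\Delta u/\theta$ and $\beta=\Delta\lambda$. Moreover $\beta\le\alpha$, with equality unless $\theta=1$.*
2. *$\theta'\le\theta$ and $\mu\le\lambda$.*
3. *$(1+w)^2(\beta-\mu)\le C$.*

**Proof.** The numerator in (4) minus $\Delta$ times the denominator is maximized at $(\xi,\theta)$, with value zero. Its derivative in $\xi$ is $2(\alpha-\Delta u/\theta)$. If $\xi=0$, then $\alpha=u=1$ and $\Delta<\theta$, so this derivative would be positive. Hence $\xi>0$ and $\alpha=\Delta u/\theta$. Since the value is zero,

$$\Delta\lambda=u^2-v^2-\gamma\xi^2-u\alpha=v(u-v)+\gamma\xi=\beta.$$

Optimality in $\theta$ gives $\lambda\le u/\theta$, with equality unless $\theta=1$. This proves part 1.

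By part 1, $t=\theta(u\beta+\alpha)/(u\beta)$. Also $u\beta+\alpha=(1+v)(1+w+w\beta)$. Therefore

$$\mu=\frac{u\beta}{\theta(1+w+w\beta)}.$$

Since $v\le\beta$, we have $v(1+w+w\beta)\le u\beta$. Thus $\theta'=v/\mu\le\theta$, which is equivalent to $\mu\le\lambda$. This proves part 2.

Finally, $\theta\le1$ gives

$$\beta-\mu\le\frac{w\beta(\beta-v)}{1+w+w\beta}\le\frac{\beta-v}{1+w}.$$

The last step uses $w^2\beta\le\alpha\le1+w$. This proves part 3. ∎

### C Proof of Theorem 3.1

Apply Lemma 2.1 to $\hat x-x^*$, obtaining $h\ge0$, $A$ and $E$. Let $S$ index the $s$ largest entries of $h$, and let $T$ be its complement. Put

$$\eta=\Delta-a>0,\qquad\varrho=\sqrt{\frac{C+\eta/2}{C+\eta}}<1.$$

We first show that, for some $C_1=C_1(t,a,b)$,

$$\|h_S\|_2\le\varrho\,\|h_T\|_1/\sqrt s+C_1\|Ah\|_2. \tag{8}$$

We may assume $\|h_S\|_2>\varrho\|h_T\|_1/\sqrt s$. By homogeneity, take $\|h_S\|_2^2=\varrho^2s$, so that $\|h_T\|_1\le s$.

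As in [3], we compare two vectors whose sum is a multiple of $h$. Theorem 3.5 lets us give each its own weights. Define $f,g,\pi,\pi'$ as follows.

| Coordinate | $f_i$ | $g_i$ | $\pi_i$ | $\pi_i'$ |
|---|---|---|---|---|
| $i\in S$ | $uh_i$ | $-vh_i$ | $\theta$ | $\theta'$ |
| $i\in T,\ h_i\le\mu$ | $h_i$ | $wh_i$ | $h_i/\lambda$ | $h_i/\mu$ |
| $i\in T,\ h_i>\mu$ | $(1+w)h_i$ | $0$ | $\min(1,h_i/\lambda)$ | $0$ |

Then $f+g=(1+w)h$. All weights lie in $[0,1]$ by Lemma B.1(2), and

$$\sum_i\pi_i\le s(\theta+1/\lambda)=r,\qquad\sum_i\pi'_i\le s(\theta'+1/\mu)=r.$$

Applying Theorem 3.5 to $-E$ and to $E$ gives

$$\|Af\|_2^2\ge L:=\sum_if_i^2(1-a/\pi_i),\qquad\|Ag\|_2^2\le U:=\sum_ig_i^2(1+b/\pi_i').$$

We bound the contribution of a coordinate to $L-U$ for each row of the table.

* In the first row it is $(u^2-v^2-au^2/\theta-\gamma v\xi)h_i^2$. With $\Delta$ in place of $a$, the coefficient equals $\Delta\lambda+\gamma\xi^2-\gamma v\xi=C$. So the contribution is at least $(C+\eta)h_i^2$.
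* In the second row it is $(1-w^2)h_i^2-(a\lambda+\gamma w\xi)h_i\ge-Ch_i$.
* In the third row it is $(1+w)^2h_i\big(h_i-a\max(h_i,\lambda)\big)$. This is nonnegative if $h_i\ge\lambda$. Otherwise it is at least $(1+w)^2(\mu-\beta)h_i\ge-Ch_i$, by Lemma B.1(3).

Summing,

$$L-U\ge(C+\eta)\varrho^2s-Cs=\eta s/2.$$

Also $U\le(1+b)\sum_ig_i^2/\pi_i'\le U_0s$, where $U_0=(1+b)\xi^2/t$. Consequently

$$2\|Ah\|_2\ge\|Af\|_2-\|Ag\|_2\ge\sqrt{U+\eta s/2}-\sqrt U\ge\Big(\sqrt{U_0+\eta/2}-\sqrt{U_0}\Big)\sqrt s.$$

Since $\|h_S\|_2\le\sqrt s$, this proves (8).

The rest is the standard robust null space argument [10, Chapter 4]. Return to the original scale and write $\sigma=\sigma_s(x^*)$. Feasibility gives $\|Ah\|_2\le2\epsilon$. Optimality of $\hat x$ and the triangle inequality give $\|h_{S_0^c}\|_1\le\|h_{S_0}\|_1+2\sigma$ for a set $S_0$ attaining $\sigma$. By the choice of $S$, it follows that

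$$\|h_T\|_1\le\sqrt s\,\|h_S\|_2+2\sigma.$$

Substituting in (8) yields $(1-\varrho)\|h_S\|_2\le2\sigma/\sqrt s+2C_1\epsilon$. Finally,

$$\|h_T\|_2^2\le\|h_T\|_\infty\|h_T\|_1\le\|h_S\|_2\big(\|h_S\|_2+2\sigma/\sqrt s\big).$$

These two bounds give the error estimate. Exact recovery is the case $\sigma=\epsilon=0$. ∎

### D Proof of Corollary 3.2

(i) For $t\ge2$, the denominator in (4) is minimized at $\theta=1$ for every $\xi$. Write $c=1-a$ and $\gamma=b/t$. The condition becomes $\sup_{\xi\ge0}F(\xi)>a/(t-1)$, where

$$F(\xi)=c(1+\xi)^2-(\xi-1)_+^2-\gamma\xi^2.$$

The case $a=b=0$ is trivial. Otherwise $F'$ is concave, positive at $0$, and changes sign once.

* If $\gamma\le2c$, the maximum is $(4c-a\gamma)/(a+\gamma)$, attained at $\xi=(1+c)/(a+\gamma)\ge1$.
* If $\gamma\ge2c$, it is $c\gamma/(\gamma-c)$, attained at $\xi=c/(\gamma-c)\le1$.

Rearranging gives the two stated inequalities.

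(ii) The inequality $\delta<\Delta(t,\delta)$ holds exactly when, for some $(\xi,\theta)$,

$$\delta<\frac{(1+\xi)^2-(\xi-1)_+^2}{(1+\xi)^2/\theta+1/(t-\theta)+\xi^2/t}.$$

This ratio increases on $0\le\xi\le1$, because $1/(t-\theta)>1/t$. For $\xi\ge1$ its numerator is $4\xi$. Its maximum over $\xi$ is then $\sqrt{t^2-\theta^2}-t+\theta$, attained at $\xi=t/\sqrt{t^2-\theta^2}$. The best $\theta$ is $\min(1,t/\sqrt2)$.

(iii) For $t\ge\sqrt2$ and $0\le\delta<1$, the inequality $\delta<\delta^*(t)$ is equivalent to $t>1+\delta^2/(2-2\delta)$. Take $\delta=\sqrt{1-s/R}\ge1/\sqrt2$. Then

$$\frac Rs-1-\frac{\delta^2}{2-2\delta}=\frac{\delta^2}{2(1+\delta)}>\frac17\ge\frac1s.$$

Hence $\delta<\delta^*((R-1)/s)$. ∎

### E Proof of Theorem 3.3

The function $\Delta(t,\cdot)$ is finite and convex, hence continuous on $(0,\infty)$. After decreasing $b$ slightly, it therefore suffices to construct examples with constants at most $\Delta+\eta+o(1)$ and $b+o(1)$, for arbitrary $\eta>0$. We use the notation of Section B. Since $\gamma\xi>0$ and $\beta\le\alpha$, we have $v<1$.

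The building block is the projection example of [5, 3] with a positive rank-one term added. We overlap many copies of it so that no penalty can favor one coordinate over another.

**Step 1: a form in two variables.** For $p\ge0$, let

$$Q_p(\zeta)=\gamma(\zeta_1-\zeta_2)^2-\frac{(\zeta_1+p\zeta_2)^2}{1+p},\qquad\zeta^0=(u,1).$$

At $p=v$, the associated bilinear form satisfies $Q_v(\zeta,\zeta^0)=-(\alpha\zeta_1+\beta\zeta_2)$. Thus $Q_p(\zeta^0)<0$ for $p$ near $v$.

The form $Q_p$ is nonnegative on the line $\zeta_1+p\zeta_2=0$, so it is not negative definite. It is therefore nonnegative on the $Q_p$-orthogonal complement of $\zeta^0$. This gives

$$Q_p(\zeta)\ge\frac{Q_p(\zeta,\zeta^0)^2}{Q_p(\zeta^0)}=-(\psi_1\zeta_1+\psi_2\zeta_2)^2, \tag{9}$$

where $(\psi_1,\psi_2)\to(\alpha,\beta)/\sqrt{\alpha u+\beta}$ as $p\to v$. By Lemma B.1(1),

$$\max_{0\le\tau\le\min(1,t)}\big[\tau\psi_1^2+(t-\tau)\psi_2^2\big]\ \longrightarrow\ \frac{\theta\alpha^2+(t-\theta)\beta^2}{\alpha u+\beta}=\Delta. \tag{10}$$

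Fix a rational $p=d_1/d_2\in(0,1)$ for which (9) holds and the maximum in (10) is at most $\Delta+\eta$. Put $d=d_1+d_2$.

**Step 2: overlapping copies.** We may round $s$ down to a multiple of $d_1$. Failure at the smaller sparsity implies failure at the original one, and the order remains $ts+O(1)$. All asymptotic notation below refers to $s\to\infty$.

Let $N=sd/d_1$, and index the coordinates by the grid $\{1,\dots,N\}^d$. For an axis-parallel line $\ell$ in direction $j$, let $S_\ell$ consist of its points $\omega$ with

$$\omega_1+\dots+\omega_d-j\in\{1,\dots,d_1\}\pmod d.$$

Let $T_\ell=\ell\setminus S_\ell$. Then $|S_\ell|=s$ and $|T_\ell|=s/p$. Every point belongs to exactly $d_1$ of the sets $S_\ell$ and $d_2$ of the sets $T_\ell$.

Choose independent uniform signs $\varepsilon_j(\omega)$. For $\ell$ in direction $j$, let $\chi_1^\ell$ and $\chi_2^\ell$ be the restrictions of $\varepsilon_j$ to $S_\ell$ and $T_\ell$. After normalization, the vectors belonging to one direction are orthonormal.

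For two different directions, the matrix of inner products is block diagonal, with one $2N\times2N$ block for each of $N^{d-2}$ planes. Its entries are independent, centered and $O(1/N)$, because each grid point contributes to just one entry. A $2N\times2N$ matrix with independent centered entries bounded by $1$ has norm $O(\sqrt N)$ with probability at least $1-2e^{-N}$ [16, Theorem 4.4.5]. By a union bound, we can fix signs for which the Gram matrix of all the normalized vectors is $I+o(1)$ in operator norm.

**Step 3: the matrix.** The vectors

$$h^\ell=\chi_1^\ell+p\chi_2^\ell,\qquad g^\ell=\chi_1^\ell-\chi_2^\ell$$

are an orthogonal basis of the span of $\chi_1^\ell$ and $\chi_2^\ell$. So their normalizations, over all $\ell$, also have Gram matrix $I+o(1)$. Let $P$ be the orthogonal projection onto the span of all the $h^\ell$, and set

$$\Sigma=\frac\gamma s\sum_\ell g^\ell(g^\ell)^\top,\qquad G=(I-P)(I+\Sigma)(I-P).$$

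Then $G\succeq0$ and $Gh^\ell=0$ for every $\ell$. Near-orthogonality gives, in operator norm,

$$P=\sum_\ell\frac{h^\ell(h^\ell)^\top}{(1+p)s}+o(1),\qquad P\Sigma=o(1).$$

Hence, uniformly in $f$,

$$f^\top Gf=(1+o(1))\|f\|_2^2+\frac1s\sum_\ell Q_p\big(\langle\chi_1^\ell,f\rangle,\langle\chi_2^\ell,f\rangle\big). \tag{11}$$

In particular, all diagonal entries of $G$ are $1+o(1)$. Take $\Phi=G^{1/2}\otimes I$, where the identity has the required block size.

**Step 4: its isometry constants.** Let $f$ be supported on a set $J$ with $|J|\le ts+O(1)$. Suppose that each vector $\phi^\ell$ is supported on $\ell$ and has entries $O(s^{-1/2})$. The Gram matrix of the restrictions $\phi_J^\ell$ has at most $d^2|J|$ nonzero off-diagonal entries, each $O(1/s)$. Its off-diagonal part therefore has Frobenius norm $o(1)$, and

$$\sum_\ell\langle\phi^\ell,f\rangle^2\le\Big(\max_\ell\|\phi^\ell_J\|_2^2+o(1)\Big)\|f\|_2^2.$$

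Taking $\phi^\ell=\sqrt{\gamma/s}\,g^\ell$ bounds the last term of (11) above by $(b+o(1))\|f\|_2^2$. Taking $\phi^\ell=(\psi_1\chi_1^\ell+\psi_2\chi_2^\ell)/\sqrt s$ and using (9) and (10) bounds it below by $-(\Delta+\eta+o(1))\|f\|_2^2$. Since the diagonal of $G$ is $1+o(1)$, the matrix $\Phi$ has the required KB-RIP constants.

**Step 5: every penalty fails.** Suppose (5) recovers all $s$-block-sparse vectors. Fix a unit vector $e_1$ of the block size, and define

$$\bar\rho_\omega(c)=\rho_\omega(ce_1)+\rho_\omega(-ce_1)-2\rho_\omega(0).$$

This function is even and convex and vanishes at zero. So $\bar\rho_\omega(p)\le p\,\bar\rho_\omega(1)$.

The $s$-block-sparse vectors $\pm\chi_1^\ell\otimes e_1$ have the same measurements as $\mp p\chi_2^\ell\otimes e_1$. Adding the two strict optimality inequalities gives

$$\sum_{\omega\in S_\ell}\bar\rho_\omega(1)<\sum_{\omega\in T_\ell}\bar\rho_\omega(p)\le p\sum_{\omega\in T_\ell}\bar\rho_\omega(1).$$

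Summing over all lines yields $d_1\sum_\omega\bar\rho_\omega(1)<pd_2\sum_\omega\bar\rho_\omega(1)$. This contradicts $pd_2=d_1$. ∎

### F Proof of Theorem 3.4

The eigenvalues of $M_1(z)$ are $z$ and $-(r-1)z$, so $\lambda_{\max}(M_1(z))=z$.

**Sufficiency.** Suppose recovery fails, and let $a=\delta_r^-\le1$. Lemma 2.1 and the triangle inequality give a nonzero $h\ge0$ and a set $S$ of size $s$, with complement $T$, such that

$$Ah=0,\qquad\|h_T\|_1\le\|h_S\|_1.$$

Scale so that $\|h_S\|_2^2=1/s$. Then $\|h_T\|_1\le\|h_S\|_1\le1$, and

$$z:=\|Ah_S\|_2^2=\|Ah_T\|_2^2=-\langle Ah_S,Ah_T\rangle\in[0,1].$$

Fix $1\le j\le\min(s,r)$ and put $l=r-j$. Let $X=(s/\sqrt j)\,h_J$, where $J$ is a uniformly random $j$-subset of $S$. For $l\ge1$ we sample $T$ by Maurey's method, as in [13, 14]. Let $Y=l^{-1/2}(Y_1+\dots+Y_l)$, where the summands are independent of each other and of $J$. Each equals the $i$th coordinate vector with probability $h_i$ for $i\in T$, and is zero otherwise.

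With $B=E+aI$, we have

$$\mathbb E\,X^\top BX=a+(j-1)\frac{sz-1}{s-1},\qquad\mathbb E\,X^\top BY=-z\sqrt{jl},$$

$$\mathbb E\,Y^\top BY=a\|h_T\|_1+(l-1)\big(z-(1-a)\|h_T\|_2^2\big)\le a+(l-1)z.$$

Every linear combination of $X$ and $Y$ is $r$-sparse, and the form $B$ is nonnegative on such vectors. Hence $M_j(z)\preceq aI$ whenever $l\ge1$. The case $j=1$ gives $z\le a$. If $l=0$, then $M_j(z)$ is diagonal, and the same conclusion follows from the first expectation and $z\le a$. Thus $a\ge a^*(s,r)$.

**Necessity.** Let $z$ attain the minimum defining $a^*(s,r)$. Let $u_1,\dots,u_s$ and $u_1',\dots,u_N'$ be the unit vertices of two centered regular simplices in orthogonal subspaces. Let $u_0$ be a unit vector orthogonal to both. Use singleton blocks with columns

$$\sqrt z\,u_0+\sqrt{1-z}\,u_i\quad(i\le s),\qquad-\sqrt z\,u_0+\sqrt{1-z}\,u_i'\quad(i\le N).$$

Call these classes $S$ and $T$. The vectors $\mathbf 1_S/s$ and $-\mathbf 1_T/N$ have the same measurements and the same objective value, so recovery fails.

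As $N\to\infty$, the off-diagonal entries of $I-\Phi^\top\Phi$ tend to $(1-sz)/(s-1)$ within $S$, to $-z$ within $T$, and to $z$ between the classes. Consider a limiting $r\times r$ principal submatrix with $j$ indices in $S$.

* On vectors that are constant on each class, it acts as $M_j(z)$, with any empty class omitted. For $j=0$ the resulting eigenvalue is $-(r-1)z\le0$.
* Its other eigenvalues are $z$ and $(sz-1)/(s-1)\le z$.

Hence $\limsup_{N\to\infty}\delta_r^-\le a^*(s,r)$.

**Closed forms.** For $r=2$, we minimize $\max\{z,(1-sz)/(s-1)\}$ and obtain $1/(2s-1)$.

Let $r\ge2s$, and put $c=1+\sqrt{r-s}$ and $a=c^2/(s+c^2)$. For every $z$, the Rayleigh quotient of $M_s(z)$ at $(c,\sqrt s)$ equals $a$. So $a^*(s,r)\ge a$.

For the reverse inequality, take $z=c/(s+c^2)$ and put $\kappa=(1-z)/(s-1)$. At the vector $(\zeta_1/\sqrt j,\ \zeta_2/\sqrt{r-j})$, the form $aI-M_j(z)$ equals

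$$\Big(\frac{a-z+\kappa}j-\kappa\Big)\zeta_1^2+z(\zeta_1-\zeta_2)^2+\frac{a-z}{r-j}\,\zeta_2^2.$$

Since $a-z=(c-1)z$, its minimum over $\zeta_2$ is $(\varphi(j)-\kappa)\zeta_1^2$, where

$$\varphi(j)=\frac{a-z+\kappa}j+\frac{a-z}{r-j+c-1}.$$

The function $\varphi$ decreases on $(0,s]$, because $j\le r-j$ there. At $j=s$ its second term is $z/c=(1-a)/s$, so $\varphi(s)=(1-z+\kappa)/s=\kappa$. Therefore $M_j(z)\preceq aI$ for all $1\le j\le s$, and $a^*(s,r)=a$. ∎
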